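\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\kappa}{\varkappa}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bL}{\mathbb L}
\newcommand{\bF}{\mathbb F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\mz}{\mathfrak z}
\newcommand{\mb}{\mathfrak b}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Adaptive estimation of non-integer norms]{Optimally adaptive estimation of non-integer $\bL_p$-norms of a density over non-critical Nikolskii classes with finite indices}
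\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the $\bL_p$-norm of a probability density on $\bR^d$ when $p>1$ is not an integer. The density lies in an anisotropic Nikolskii ball and in an $\bL_q$-ball, $q>p$. Suppose that all integrability indices are finite and that the parameters avoid one critical hypersurface. We find the exact order of the minimax risk, including its logarithmic factor, and construct one estimator, depending only on $p$ and $d$, that attains it on every such class. Adaptation over these classes is therefore free, whereas Cleanthous, Georgiadis and Lepski showed that it has a logarithmic price for $p=2$. The upper bounds follow from one oracle inequality. Its main ingredient is a formula that reproduces the mean of a clipped kernel estimator based on a larger sample, for kernels of any order.
\end{abstract}

\maketitle

\section{Introduction}

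Let $X_1,\dots,X_n$ be independent random vectors in $\bR^d$ with unknown density $f$, and let $p\in(1,\infty)$. We want to estimate $\|f\|_p$. For an estimator $\widetilde N$ and a set of densities $\bF$ put
\[
\cR_n[\widetilde N,f]=\big(\bE_f[\widetilde N-\|f\|_p]^2\big)^{1/2},\quad
\cR_n[\widetilde N,\bF]=\sup_{f\in\bF}\cR_n[\widetilde N,f],\quad
\cR_n[\bF]=\inf_{\widetilde N}\cR_n[\widetilde N,\bF].
\]
For $\vartheta=(\vec\beta,\vec r,q,\vec L,Q)$, let $\bF_\vartheta$ consist of the densities in the Nikolskii class $\mathbb N_{\vec r,d}(\vec\beta,\vec L)$, defined in Section~\ref{s:main}, that satisfy $\|f\|_q\le Q$. We always assume $p<q\le\infty$. As in \cite{GL1}, we assume $q\ge\max_jr_j$, since the Nikolskii class already bounds $\|f\|_{r_j}$. We also assume $L_j\ge1$ when $r_j=1$, since otherwise the class is empty. Set
\[
\frac1\beta=\sum_{j=1}^d\frac1{\beta_j},\qquad \frac1\omega=\sum_{j=1}^d\frac1{\beta_jr_j},\qquad \tau(r)=1-\frac1\omega+\frac1{\beta r}.
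\]
Call $\vartheta$ \emph{critical} if $\tau(p)=1-1/p$. The other parameters form three zones, with exponents
\begin{equation}\label{e:z}
\mz=\begin{cases}
\frac{1-1/p}{\tau(1)}, & \tau(p)>1-1/p\quad\text{(zone I)};\\[1mm]
\frac{1/p-1/q}{1-1/q-\tau(q)}, & \tau(p)<1-1/p,\ \tau(q)<0\quad\text{(zone II)};\\[1mm]
\frac{\tau(p)}{\tau(1)}, & \tau(p)<1-1/p,\ \tau(q)\ge0\quad\text{(zone III)}.
\end{cases}
\end{equation}

\medskip\noindent\textbf{Minimax estimation of the $\bL_p$-norm.}
These zones and exponents are due to Goldenshluger and Lepski \cite{GL1}. For non-integer $p$ they proved the lower bound $n^{-(\mz\wedge1/2)}$, multiplied in zones I and II by a negative power of $\ln n$. For bounded densities in parts of zones I and II, they showed that a plug-in estimator comes within a power of $\ln n$ of this bound. Their rate-optimal estimators \cite{GL2} require an integer $p$. We prove that for non-integer $p$, finite $\vec r$ and $q$, and non-critical $\vartheta$, the minimax rate is exactly
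\begin{equation}\label{e:phi}
\phi_n(\vartheta)=n^{-1/2}+\begin{cases}(n\ln n)^{-\mz}&\text{in zones I and II};\\ n^{-\mz}&\text{in zone III}.\end{cases}
\end{equation}

\medskip\noindent\textbf{Minimax adaptive estimation.}
An estimator is \emph{optimally adaptive} over a collection of classes if it attains the minimax rate on each of them. For quadratic functionals such estimators need not exist \cite{EL}. Cleanthous, Georgiadis and Lepski \cite{CGL1} proved that they do not exist for $\|f\|_2$, even over suitable pairs of classes $\bF_\vartheta$. In \cite{CGL2}, which is our starting point, they constructed an estimator of $\|f\|_2$ whose nonparametric rate is the minimax one with $n/\sqrt{\ln n}$ in place of $n$. That result assumes bounded densities and $\vec r\in[1,2]^d\cup[2,\infty]^d$.

Open problem 3 of \cite{CGL1} asks whether the obstruction persists for other $p$. We show that for non-integer $p$ it does not, on the collection of all non-critical classes with finite $\vec r$ and $q$. A single estimator attains \eqref{e:phi} on all of them. It needs no upper bound on the smoothness or on the density, and the indices $r_j$ may lie on both sides of $p$.

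The closest earlier result is that of Han, Jiao and Mukherjee \cite{HJM}. They obtained exact rates and free adaptation for non-even norms in the univariate white noise model, with an integrability index at least as large as the norm index.

\medskip\noindent\textbf{Upper bounds via the oracle approach.}
Following the plan of \cite{CGL2}, we split the data, select from a family of kernel-based statistics, and derive all rates from one oracle inequality. The family and the selection rule are different. We write $\|f\|_p^p$ as an integral, over levels $B$, of convex functionals that measure the mass of $f$ above $B$. Each level receives its own bandwidth. By convex duality, every candidate estimates, up to a controlled error, a lower bound for its target. We can therefore select by taking a penalized maximum. Duality was used for divergence estimation in \cite{NWJ}.

The effective sample size $n\ln n$ is familiar for non-smooth functionals, both in Gaussian models \cite{LNS,CL} and for discrete distributions \cite{VV,JVHW,WY}. It also appears for the entropy of a density of smoothness at most two \cite{HJWW}. It is usually obtained by polynomial approximation. We obtain it by analytic continuation in the sample size, which works equally well for signed kernels. Extrapolation in the sample size goes back to \cite{GT} and was developed in \cite{OSW,HO}. Complex analysis was applied to a related problem in \cite{PSW}. Our lower bound uses the moment matching method of \cite{LNS,WY} and the bump families of \cite{GL1}.

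\section{Selection rule and oracle inequality}\label{s:rule}

In this section $p>1$ is arbitrary. Put $s=\lceil3p\rceil+1$ and $m=n/(10(s+3))$, and assume $m\ge8$.

\medskip\noindent\textbf{Data splitting.}
Cut from $X_1,X_2,\dots$ a total of $5(s+3)$ consecutive blocks with independent Poisson$(m)$ lengths. The blocks are independent Poisson processes with intensity $mf$. The $n$ available observations suffice except on an event of probability at most $e^{-n/6}$. Until the last step we use only $s+3$ blocks, denoted $\Pi_0,\dots,\Pi_{s+2}$.

\subsection{Family of estimators}

\noindent\textbf{Basic observation.}
For $y\ge0$ let
\[
\cL(y,u)=(s+1)yu^s-su^{s+1},\qquad \Phi(y)=\max_{0\le u\le1}\cL(y,u)=\cL(y,y\wedge1).
\]
Thus $\Phi(y)=y^{s+1}$ for $y\le1$, and $\Phi(y)=(s+1)y-s$ for $y\ge1$. For $B>0$ define
\[
T_B=B\int\Phi(f/B)=\max_{u:\bR^d\to[0,1]}\Big[(s+1)\int fu^s-sB\int u^{s+1}\Big].
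\]
Since $1<p<s+1$, Fubini's theorem gives
\begin{equation}\label{e:levels}
\|f\|_p^p=c_p\int_0^\infty B^{p-2}T_B\rd B,\qquad c_p^{-1}=\int_0^\infty\Phi(y)y^{-p-1}\rd y<\infty .
\end{equation}
We now fix $B$ and estimate $T_B$.

\medskip\noindent\textbf{Kernels and bandwidths.}
For an integer $\ell\ge1$, let $g_\ell$ be the uniform density on $[-1/\ell,1/\ell]$. We use the standard construction, as in \cite{GL2,CGL2}:
\[
\mathcal K_\ell(v)=\sum_{i=1}^\ell(-1)^{i+1}\binom\ell i\frac1i\,g_\ell\Big(\frac vi\Big),\qquad
K_{\ell,h}(x)=\frac1{V_h}\prod_{j=1}^d\mathcal K_\ell\Big(\frac{x_j}{h_j}\Big),\qquad V_h=\prod_{j=1}^dh_j .
\]
The function $\mathcal K_\ell$ vanishes outside $[-1,1]$ and is bounded by $4^\ell$. Let $\Lambda$ be the set of pairs $(\ell,h)$ with $\ell\le\ln m$ and $h_j=2^{i_j}$, where the $i_j$ are integers and $|i_j|\le\ln^2m$. Put
\[
b_h=mBV_h,\qquad a_x(z)=\frac{K_{\ell,h}(x-z)}{mB},\qquad \psi(t)=|t|\wedge1 .
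\]
The \emph{cells} of $h$ are the boxes $\prod_j[k_jh_j,(k_j+1)h_j)$, $k\in\mathbb Z^d$. For a cell $I$, let $I^*$ be the union of $I$ and its $3^d-1$ neighbours. If $x\in I$, then $a_x$ vanishes outside $I^*$.

\medskip\noindent\textbf{Plug-in estimators.}
Set $W_l(x)=\sum_{X\in\Pi_l}a_x(X)$ and $u_{\ell,h}=\min_{1\le l\le s}\psi(W_l)$. Define
\[
\widehat T_{\ell,h}=\frac{s+1}m\sum_{X\in\Pi_0}u_{\ell,h}^s(X)-sB\int u_{\ell,h}^{s+1}.
\]

\medskip\noindent\textbf{Extrapolated estimators.}
For a finite set of points $\Pi$, a real function $a$, and numbers $R\ge2$ and $\kappa\ge1$, define
\begin{align}
\widehat G(\zeta)&=1-\int_\bR\prod_{X\in\Pi}\Big(1+\frac{i\xi a(X)}{1-i\xi\zeta a(X)}\Big)\frac{1-\cos\xi}{\pi\xi^2}\rd\xi,\notag\\
\cU(\Pi,a,R,\kappa)&=\Re\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\widehat G(\zeta)\,\frac{\kappa^{4(R\zeta-1)}}{\zeta(R\zeta-1)}\rd\zeta .\label{e:U}
\end{align}
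Proposition~\ref{p:extra} below explains this formula: in the mean, $\cU$ imitates a statistic computed from $R$ times as many observations.

Let $R\in[2,\ln m]$ be an integer and let $\kappa=Rb_h\ge1$. Call a cell $I$ \emph{crowded} if $I^*$ contains at least $\kappa^2$ points of $\Pi_{s+2}$. For $x\in I$ and $1\le l\le s+1$, put $v_l(x)=1$ if $I$ is crowded, and $v_l(x)=\cU(\Pi_l,a_x,R,\kappa)$ otherwise. Define
\[
\widehat T_{\ell,h,R}=\frac{s+1}m\sum_{X\in\Pi_0}\prod_{l=1}^sv_l(X)-sB\int\prod_{l=1}^{s+1}v_l .
\]

\subsection{Selection rule}

Let $A$ be a large constant depending only on $p$ and $d$. It is specified in Section~\ref{s:pf1}. Let $\widehat T_B$ be the largest of $0$ and the numbers
\begin{align}
&\widehat T_{\ell,h}-\frac{A(\ell+\ln b_h)}m, && b_h\ge1;\label{e:c1}\\
&\Big(1-\frac{A^\ell}{Rb_h}\Big)\widehat T_{\ell,h,R}-\frac{|\Lambda|^2(Rb_h)^{AR}}m, && Rb_h\ge A^\ell,\label{e:c2}
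\end{align}
where $(\ell,h)\in\Lambda$ and $R\in[2,\ln m]$ is an integer. Put
\[
\overline N=\Big(c_p\int_0^\infty B^{p-2}\widehat T_B\rd B\Big)^{1/p}.
\]
The final estimator $\widehat N$ is the median of the five independent copies of $\overline N$ provided by the blocks. It is set to $0$ if the sample is too short or the median is infinite. By Jensen's inequality, averaging over the block lengths removes the randomization without increasing the risk.

\subsection{Oracle inequality}

Fix $\ell$. Let $f_h=K_{\ell,h}*f$, and let $\bar f_h(x)=V_h^{-1}\int_{I^*}f$ for $x$ in the cell $I$. Introduce
\begin{gather*}
S_B=\int f\,\big(1\wedge f/B\big)^{s-1},\qquad \mu_B=\inf_{p\le r\le3p}B^{1-r}\|f\|_r^r,\\
\mb_h=\int|f-f_h|\,\chi_h^s,\qquad \chi_h=1\wedge\frac{f+\bar f_h}B .
\end{gather*}
Note that $S_B\le1\wedge\mu_B$. With minima over the ranges in \eqref{e:c1} and \eqref{e:c2}, define
\begin{gather*}
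\cE_B=S_B\wedge\min_h\Big[\mb_h+\frac{S_B}{b_h}+\frac{1+\ln b_h}m\Big]
\wedge\min_{h,R}\Big[\mb_h+\frac{S_B}{Rb_h}+\frac{|\Lambda|^2(Rb_h)^{AR}}m\Big],\\
\cO_f=\int_0^\infty B^{p-2}\Big[\cE_B+\mu_B\wedge\sqrt{\mu_B/m}\Big]\rd B .
\end{gather*}

\begin{theorem}\label{t:oracle}
For every $\ell\ge1$ there is a constant $C_\ell$, depending only on $\ell$, $p$ and $d$, such that for all $m\ge8\vee e^\ell$ and all densities $f\in\bL_p$,
\[
\cR_n[\widehat N,f]\le C_\ell\Big[\frac{\cO_f}{\|f\|_p^{p-1}}\wedge\cO_f^{1/p}\Big]+\|f\|_p\,e^{-n/12}.
\]
\end{theorem}

\section{Adaptive estimation of the $\bL_p$-norm of smooth densities}\label{s:main}

\noindent\textbf{Anisotropic Nikolskii class.}
Let $\Delta_{v,j}^k$ be the $k$-th difference with step $v$ in the $j$-th coordinate. Let $\vec\beta,\vec L\in(0,\infty)^d$, $\vec r\in[1,\infty]^d$ and $k_j=\lfloor\beta_j\rfloor+1$. The class $\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ consists of the functions $f$ with
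\[
\|f\|_{r_j}\le L_j,\qquad\|\Delta_{v,j}^{k_j}f\|_{r_j}\le L_j|v|^{\beta_j},\qquad v\in\bR,\quad j=1,\dots,d.
\]
Any other fixed orders $k_j>\beta_j$ give the same classes up to constant factors in $\vec L$.

\subsection{Main results}

\begin{theorem}\label{t:upper}
Let $p>1$. For every non-critical $\vartheta$, with infinite indices allowed,
\[
\limsup_{n\to\infty}\phi_n^{-1}(\vartheta)\,\cR_n[\widehat N,\bF_\vartheta]<\infty .
\]
For critical $\vartheta$ the same holds with $\phi_n=n^{-1/2}+n^{-\mz}\ln n$, where $\mz=(1-1/p)/\tau(1)$.
\end{theorem}

Let $\Theta^*$ be the set of non-critical $\vartheta$ such that all $r_j$ are finite and, in zone II, $q$ is finite.

\begin{theorem}\label{t:lower}
Let $p>1$ be non-integer. For every $\vartheta\in\Theta^*$,
\[
\liminf_{n\to\infty}\phi_n^{-1}(\vartheta)\,\cR_n[\bF_\vartheta]>0 .
\]
In zone III this holds for integer $p$ as well.
\end{theorem}

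\begin{corollary}
For non-integer $p>1$, the sequence \eqref{e:phi} is the minimax rate on $\bF_\vartheta$ for every $\vartheta\in\Theta^*$. The estimator $\widehat N$ is optimally adaptive over $\{\bF_\vartheta,\ \vartheta\in\Theta^*\}$.
\end{corollary}

\begin{remark}
The lower bound in zone III is known \cite{GL1}, and we include its short proof for completeness. In this zone $\widehat N$ is optimally adaptive also for integer $p$. For $p=2$, this answers Open problem 1 of \cite{CGL1} positively on the part of its parameter set that lies in zone III.
\end{remark}

\noindent\textbf{Open problem.}
We do not determine the exact logarithmic factors on the critical hypersurface, for infinite $r_j$, or for $q=\infty$ in zone II. In these cases, for non-integer $p$, Theorem~\ref{t:upper} and the lower bound of \cite{GL1} differ by at most a power of $\ln n$.

\section{Extrapolation in the sample size and a bound for dyadic boxes}\label{s:tools}

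The proof of Theorem~\ref{t:oracle} uses two results, both proved in Section~\ref{s:aux}. The first produces the factor $\ln n$ in \eqref{e:phi}.

\begin{proposition}\label{p:extra}
Let $\Pi$ be a Poisson process with finite intensity measure $\Gamma$. Let $a$ be real and measurable, and let $R\ge2$ and $\kappa\ge1$. Put
\[
W=\frac1R\sum_{X\in\Pi'}a(X)\,\mathsf e_X,
\]
where $\Pi'$ is a Poisson process with intensity $R\Gamma$ and the $\mathsf e_X$ are independent standard exponential marks. Then $\cU=\cU(\Pi,a,R,\kappa)$ is zero whenever $a$ vanishes on $\Pi$, and
\[
|\cU|\le\kappa^{4R},\qquad|\bE\cU-\bE\psi(W)|\le2\kappa^{-2}\big(1\wedge R\,\Gamma\{a\ne0\}\big).
\]
\end{proposition}

The second result controls all bandwidth shapes at once. It lets us avoid a union bound, which would spoil the rate in zone III.

\begin{proposition}\label{p:boxes}
There is $C=C(p,d)$ such that for all $r\in[p,3p]$ and all $f\ge0$,
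\[
\sum_I\Big(|I|^{1/r-1}\int_If\Big)^s\le C\|f\|_r^s,
\]
where $I$ runs over all products of $d$ dyadic intervals.
\end{proposition}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{t:oracle}}\label{s:pf1}

Constants $C,C_0,C_1$ depend only on $p$ and $d$, and $C_\ell$ may also depend on $\ell$. We take
\[
A\ge\max\{2s(s+1)^2,\ C_0+1,\ 2C_1+3\},
\]
where $C_0$ and $C_1$ come from \eqref{e:meanA} and \eqref{e:varA} and do not depend on $A$. Fix $B$ and write
\[
T=T_B,\quad S=S_B,\quad b=b_h,\quad \chi=\chi_h,\quad y=f/B,\quad t=f_h/B,\quad \bar t=\bar f_h/B,\quad u_*=y\wedge1.
\]
On a cell $I$ we have $b\bar t=\lambda_I:=m\int_{I^*}f$.

Let $w_k(z)=z(z\wedge1)^{k-1}$. Then $w_{s+1}\le\Phi\le(s+1)w_{s+1}$ and $S=B\int w_s(y)$, so $T\le(s+1)S$. The function $w_k$ is within constant factors of the convex function $\int_0^z(v\wedge1)^{k-1}\rd v$, and $w_k(cz)\le c^kw_k(z)$ for $c\ge1$. Jensen's inequality on each $I^*$ therefore gives
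\begin{equation}\label{e:jensen}
B\int w_s(y+\bar t)\le CS,\qquad B\int w_{s+1}(y+\bar t)\le CT .
\end{equation}

\smallskip\noindent$\mathbf{1^0.}$ \emph{The duality gap.}
For $u\in[0,1]$ let
\[
D(y,u)=\Phi(y)-\cL(y,u)=s(s+1)\int_u^{u_*}v^{s-1}(y-v)\rd v .
\]
We have
\begin{equation}\label{e:Dlow}
D(y,u)\ge\tfrac y2(u_*^s-u^s)^2 .
\end{equation}
For $y\le1$ this follows from $s|y-v|\ge|y^s-v^s|$. For $y>1$ it follows from $D(y,u)=D(1,u)+(s+1)(y-1)(1-u^s)$. In the other direction,
\begin{equation}\label{e:Dup}
D(y,u)\le s(s+1)(u\vee u_*)^{s-1}J(y,u),\qquad J(y,u)=\int_u^{u_*}(y-v)\rd v .
\end{equation}

The function $J$ is convex in $u$, and $0\le J(y,u)\le|u_*-u|\,|y-u|$. Let $u=\psi(W)$ with $W\in\bR$. Then $|u_*-u|\le1\wedge|y-W|$, and either $u=u_*$ or $|y-u|\le|y-W|$. Hence
\[
J(y,\psi(W))\le|y-W|\big(1\wedge|y-W|\big)\le4|y-t|\big(1\wedge|y-t|\big)+4(W-t)^2 .
\]
Suppose that $W$ is random, with $\bE W=t$, $\bE|W|\le4^{d\ell}\bar t$ and $\Var W\le C_\ell\bar t/\kappa$. It follows that
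\begin{equation}\label{e:W}
\bE\psi(W)\le4^{d\ell}(1\wedge\bar t),\qquad \bE J(y,\psi(W))\le C_\ell\big(|y-t|\chi+\bar t/\kappa\big).
\end{equation}
The function $a_x$ is bounded by $4^{d\ell}/b$ and supported in $I^*$. So these assumptions hold for $W_l(x)$ with $\kappa=b$. They also hold for the variable $W$ of Proposition~\ref{p:extra} with $a=a_x$ and $\kappa=Rb$.

\smallskip\noindent$\mathbf{2^0.}$ \emph{Mean of the plug-in estimators.}
Let $u=u_{\ell,h}$. Given $\Pi_1,\dots,\Pi_s$, the mean of $\widehat T_{\ell,h}$ is $T-\cD$, where $\cD=B\int D(y,u)$. The value $u$ equals one of the $\psi(W_l)$ and does not exceed the others. Thus \eqref{e:Dup} gives
\[
D(y,u)\le C\sum_{l=1}^s\Big[u_*^{s-1}+\prod_{l'\le s,\,l'\ne l}\psi(W_{l'})\Big]J(y,\psi(W_l)).
\]
By independence and \eqref{e:W}, $\bE D(y,u)\le C_\ell(|y-t|\chi^s+\chi^{s-1}\bar t/b)$. Integrating and using \eqref{e:jensen}, we obtain
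\begin{equation}\label{e:meanP}
T-\bE\widehat T_{\ell,h}\le C_\ell(\mb_h+S/b).
\end{equation}

\smallskip\noindent$\mathbf{3^0.}$ \emph{Overshoot of the plug-in estimators.}
For a function $g$ write $Z(g)=m^{-1}\sum_{X\in\Pi_0}g(X)-\int gf$. Put $Z_*=(s+1)Z(u_*^s)$. Since $\int fu_*^s\le T$, first and second moment bounds give
\[
\bE|Z_*|\le C\big(T\wedge\sqrt{T/m}\big).
\]
With $g=(s+1)(u^s-u_*^s)$ we have $\widehat T_{\ell,h}-T-Z_*=Z(g)-\cD$. By \eqref{e:Dlow}, $\int g^2f\le\cD/c$, where $c=1/(2(s+1)^2)$. Since $|cg|\le1$, the exponential formula for Poisson processes yields
\begin{equation}\label{e:expP}
\ln\bE\big[e^{cm(Z(g)-\cD)}\,\big|\,\Pi_1,\dots,\Pi_s\big]\le mc^2\int g^2f-cm\cD\le0 .
\end{equation}

Call $(\ell,h)$ \emph{active} if $u_{\ell,h}\not\equiv0$. For an inactive pair, \eqref{e:c1} is negative. A pair can be active only if some $I^*$ meets all of $\Pi_1,\dots,\Pi_s$. This has probability at most
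\[
\sum_I\lambda_I^s\le Cm^s\sum_I\Big(\int_If\Big)^s,
\]
where $I$ runs over the cells of $h$. Fix $r\in[p,3p]$. Since $cA\ge s$, we have $b_h^{-cA}\le b_h^{-s(1-1/r)}$ when $b_h\ge1$. Proposition~\ref{p:boxes} now gives
\[
\sum_{(\ell,h):\,b_h\ge1}e^{-cA\ell}\,b_h^{-cA}\,\bP\{(\ell,h)\text{ is active}\}\le C\big(mB^{1-r}\|f\|_r^r\big)^{s/r}.
\]
Let $\Xi\ge0$ be the largest excess of \eqref{e:c1} over $T+Z_*$ among active pairs, with $\Xi=0$ if there is no excess. By \eqref{e:expP} and Jensen's inequality,
\[
cm\,\bE\Xi\le\ln\bE e^{cm\Xi}\le\ln\Big(1+C\big(mB^{1-r}\|f\|_r^r\big)^{s/r}\Big).
\]
We have $\ln(1+Cz^{s/r})\le C(z\wedge\sqrt z)$ and $T\le(s+1)\mu_B$. So all the numbers \eqref{e:c1} are at most $T+|Z_*|+\Xi$, where
\begin{equation}\label{e:overP}
\bE(|Z_*|+\Xi)\le C\big(\mu_B\wedge\sqrt{\mu_B/m}\big).
\end{equation}

\smallskip\noindent$\mathbf{4^0.}$ \emph{Mean of the extrapolated estimators.}
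Let $\kappa=Rb\ge A^\ell$. Let $\alpha(x)$ be the probability that the cell $I\ni x$ is crowded. Markov's inequality for factorial moments and $b\le\kappa/2$ give
\begin{equation}\label{e:alpha}
\alpha\le(2\lambda_I/\kappa^2)^k\le(\bar t/\kappa)^k,\qquad k=1,\dots,s+1 .
\end{equation}
Put $u(x)=\bE\cU(\Pi_1,a_x,R,\kappa)$. Put $u_0(x)=\bE\psi(W)\in[0,1]$, with $W$ from Proposition~\ref{p:extra}. By independence,
\[
\bE\widehat T_{\ell,h,R}=B\int\big[(1-\alpha)\cL(y,u)+\alpha\cL(y,1)\big].
\]
Proposition~\ref{p:extra} gives $|u-u_0|\le2\kappa^{-2}(1\wedge\kappa\bar t)\le2\kappa^{-1}(1\wedge\bar t)$. By \eqref{e:W}, $u_0\le4^{d\ell}(1\wedge\bar t)$. Hence
\[
|\cL(y,u)-\cL(y,u_0)|\le C4^{ds\ell}\kappa^{-1}w_{s+1}(y+\bar t).
\]
By \eqref{e:jensen}, it follows that
\begin{equation}\label{e:meanA}
\big|\bE\widehat T_{\ell,h,R}-T+\cD_0\big|\le\frac{C_0^\ell\,T}\kappa,\qquad
\cD_0=B\int\big[(1-\alpha)D(y,u_0)+\alpha D(y,1)\big]\ge0 .
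\end{equation}
The convexity of $J$, together with \eqref{e:Dup} and \eqref{e:W}, gives
\[
D(y,u_0)\le C_\ell\big(|y-t|\chi^s+\chi^{s-1}\bar t/\kappa\big).
\]
Also $D(y,1)\le s$, and $\alpha\le w_s(\bar t)/\kappa$ by \eqref{e:alpha}. Thus $\cD_0\le C_\ell(\mb_h+S/\kappa)$, and
\begin{equation}\label{e:meanA2}
T/\kappa\le T-(1-A^\ell/\kappa)\,\bE\widehat T_{\ell,h,R}\le C_\ell(\mb_h+S/\kappa).
\end{equation}
The left inequality uses $A^\ell\ge C_0^\ell+1$.

\smallskip\noindent$\mathbf{5^0.}$ \emph{Overshoot of the extrapolated estimators.}
Write $\widehat T_{\ell,h,R}=m^{-1}\sum_IY_I$, where $Y_I/m$ is the contribution of the cell $I$ to the sum and the integral. The variable $Y_I$ depends only on the points in $I^*$. Therefore
\[
\Var\widehat T_{\ell,h,R}\le5^dm^{-2}\sum_I\Var Y_I .
\]
Put $H=\kappa^{4R(s+1)}$. Then $|Y_I|\le CH(\Pi_0(I)+\kappa)$, where $\Pi_0(I)$ counts the points of $\Pi_0$ in $I$. We consider three cases.

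If $\lambda_I\le1$, note that $Y_I=0$ unless $I$ is crowded, or $I^*$ meets all of $\Pi_0,\dots,\Pi_s$, or $I^*$ meets all of $\Pi_1,\dots,\Pi_{s+1}$. With \eqref{e:alpha}, this gives $\bE Y_I^2\le CH^2\kappa^2\lambda_I^{s+1}$.

If $1<\lambda_I\le2\kappa^2$, then $\bE Y_I^2\le CH^2\kappa^4$.

If $\lambda_I>2\kappa^2$, then $I$ fails to be crowded with probability at most $4/\lambda_I$, independently of $\Pi_0$. On a crowded cell $Y_I$ equals $(s+1)\Pi_0(I)-sb$, a variable with variance at most $C\lambda_I$. Hence $\Var Y_I\le CH^2\lambda_I$.

In all cases
\[
\Var Y_I\le CH^2\kappa^4w_{s+1}(b\bar t)\le CH^2\kappa^{4+s}\,b\,w_{s+1}(\bar t).
\]
Summing over cells and using \eqref{e:jensen}, we get
\begin{equation}\label{e:varA}
\Var\widehat T_{\ell,h,R}\le\kappa^{C_1R}\,T/m .
\end{equation}
A centred variable $Y$ satisfies $\bE(Y-z)_+\le\bE Y^2/(4z)$ for $z>0$. By \eqref{e:meanA2} and \eqref{e:varA}, the expected excess of \eqref{e:c2} over $T$ is therefore at most
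\[
\frac{\kappa^{C_1R}\,T/m}{T/\kappa+|\Lambda|^2\kappa^{AR}/m}\le\frac{2^{-R}}{|\Lambda|}\Big(T\wedge\sqrt{T/m}\Big).
\]
Here we bounded the denominator below by its second term, and also by the geometric mean of its two terms. The sum of these bounds over $\ell$, $h$ and $R$ is at most $T\wedge\sqrt{T/m}$.

\smallskip\noindent$\mathbf{6^0.}$ \emph{Completion of the proof.}
By \eqref{e:overP} and step $5^0$,
\[
\bE(\widehat T_B-T)_+\le C\big(\mu_B\wedge\sqrt{\mu_B/m}\big).
\]
Since $\widehat T_B$ dominates $0$ and every candidate, \eqref{e:meanP} and \eqref{e:meanA2} give $T-\bE\widehat T_B\le C_\ell\cE_B$. Now use $|z|=2z_+-z$ and integrate as in \eqref{e:levels}. This gives $\bE|\overline N^p-\|f\|_p^p|\le C_\ell\cO_f$, and consequently
\[
\e:=\bE\big|\overline N-\|f\|_p\big|\le C_\ell\big[\cO_f\|f\|_p^{1-p}\wedge\cO_f^{1/p}\big].
\]
The median of five copies errs by more than $z$ with probability at most $10(\e/z)^3$. Its quadratic risk is therefore at most $C\e$. The event that the sample is too short adds at most $\|f\|_pe^{-n/12}$. \qed

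\subsection{Proof of Theorem \ref{t:upper}}

Fix $\vartheta$ and an integer $\ell>\max_j\beta_j$. Constants may now depend on $\vartheta$, and $m$ is large. We need two standard facts; compare Lemmas 3 and 4 of \cite{GL2}. A proof is given in Section~\ref{s:aux}.

\begin{lemma}\label{l:nik}
Let $f\in\bF_\vartheta$.
\begin{enumerate}
\item For every $h\in(0,\infty)^d$ we have $f-f_h=\sum_{j=1}^dg_j$ with $\|g_j\|_{r_j}\le Ch_j^{\beta_j}$.
\item If $r\in[q,\infty]$ and $\tau(r)>0$, then $\|f\|_r\le C\|f\|_p^{\tau(r)/\tau(p)}$.
\end{enumerate}
\end{lemma}

Let $f\in\bF_\vartheta$, and put $\nu=c\,(\|f\|_p\vee\phi_m)$. Since $\|f\|_p$ is bounded on $\bF_\vartheta$, we can fix $c>0$ so that $\nu\le1$. By Theorem~\ref{t:oracle}, it suffices to prove
\begin{equation}\label{e:goal}
\cO_f\le C\nu^{p-1}\phi_m .
\end{equation}

\smallskip\noindent$\mathbf{1^0.}$ \emph{Exponents.}
Define
\begin{gather*}
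\eta=1+\frac1\beta-\frac p\omega=p\Big[\tau(p)-1+\frac1p\Big]=\tau(1)-\frac{p-1}\omega,\qquad\gamma=\frac\beta{\beta+1},\\
\rho=\begin{cases}-p/(q-p),&\tau(q)\le0,\\ \tau(\infty)/\tau(p),&\tau(q)>0,\end{cases}
\qquad\frac1{\mz_0}=p-(p-1)\rho .
\end{gather*}
The two formulas for $\rho$ agree when $\tau(q)=0$. Using $r\tau(r)=r\tau(\infty)+1/\beta$, we find
\[
\frac p\omega+\rho\eta-\frac1{\mz_0}=p\,[\rho\tau(p)-\tau(\infty)]=\frac{(-\tau(q))_+}{1/p-1/q}.
\]
Substitution in \eqref{e:z} gives
\begin{equation}\label{e:exp}
\frac1\mz=\frac p\omega+\begin{cases}\eta\,p/(p-1),&\eta\ge0,\\ \eta\rho,&\eta<0,\end{cases}
\qquad\text{while}\qquad\frac1\gamma=\frac p\omega+\eta .
\end{equation}
Since $\rho<1<p/(p-1)$, these identities imply
\begin{equation}\label{e:ineq}
\mz\,\tau(1)\le1-1/p,\qquad\mz\le\gamma,\qquad\mz\le\mz_0 .
\end{equation}
The last two inequalities are strict in zones I and II.

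\smallskip\noindent$\mathbf{2^0.}$ \emph{An envelope for the masses.}
Put $B_0=\nu^{p/(p-1)}$ and $B_1=\nu^\rho$, so that $B_0\le B_1$. Let $q_0=q$ if $\tau(q)\le0$, and let $q_0=\sup\{r:\tau(r)>0\}$ otherwise. If $q_0<\infty$, then $\rho=-p/(q_0-p)$ in both cases.

We use $\|f\|_q\le Q$ in the first case and Lemma~\ref{l:nik}(2) in the second. Interpolation with $\|f\|_p\le C\nu$ then gives, for each $r\in[p,q_0)$,
\begin{equation}\label{e:interp}
\|f\|_r^r\le C\nu^pB_1^{r-p}.
\end{equation}

We claim that there is $\bar q\in(p,3p]$ with $\bar q<q_0$ such that
\begin{equation}\label{e:qbar}
\frac{\bar q-p}{\bar q-1}>\lambda_0:=\mz_0\wedge\frac23,\qquad
\Delta:=(\bar q-p)\Big(\frac1\mz-\frac1\omega\Big)+\eta>0 .
\end{equation}
If $\eta\ge0$, the second condition holds for every $\bar q>p$. If $\eta<0$, we use the identity $1/\mz-1/\omega=\tau(1)+(1-\rho)|\eta|$.

Suppose $q_0\le3p$. At $\bar q=q_0$ the ratio in \eqref{e:qbar} equals $p\mz_0$. For $\eta<0$ we also have $\Delta=(q_0-p)\tau(1)+(q_0-1)|\eta|>0$ there. So any $\bar q$ slightly below $q_0$ works.

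Suppose $q_0>3p$, and take $\bar q=3p$. The ratio exceeds $2/3$. If $\eta<0$ and $\rho\le0$, then $\Delta\ge(2p-1)|\eta|>0$. If $\eta<0$ and $\rho>0$, then $\omega>1$, so $|\eta|<p$. Since $\tau(1)\ge1$, we get $\Delta>2p-p>0$. This proves the claim.

Define
\[
\bar\mu_B=\nu^pB^{1-p}(1\wedge B_1/B)^{\bar q-p},\qquad \bar S_B=1\wedge\bar\mu_B .
\]
By \eqref{e:interp}, $\mu_B\le C\bar\mu_B$ and $S_B\le C\bar S_B$. For fixed $\lambda\in(0,\lambda_0]$, the first condition in \eqref{e:qbar} gives
\begin{equation}\label{e:int1}
\int_0^\infty B^{p-2}\bar\mu_B^{1-\lambda}\rd B\le C\nu^{p(1-\lambda)}B_1^{(p-1)\lambda}=C\nu^{p-\lambda/\mz_0}\le C\nu^{p-1}.
\end{equation}
Take $\lambda=\mz_0\wedge\frac12$. Since $\bar\mu_B\wedge\sqrt{\bar\mu_B/m}\le\bar\mu_B^{1-\lambda}m^{-\lambda}$, step $1^0$ yields
\begin{equation}\label{e:lin}
\int_0^\infty B^{p-2}\Big(\bar\mu_B\wedge\sqrt{\bar\mu_B/m}\Big)\rd B\le C\nu^{p-1}m^{-\lambda}\le C\nu^{p-1}\phi_m .
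\end{equation}

It remains to integrate $\cE_B$. We have $\cE_B\le C\bar S_B$ and $cm^{-1/2}\le\nu\le1$. So, for a large constant $C'$, the levels outside $[m^{-C'},m^{C'}]$ contribute at most $Cm^{-p}$. This is negligible in \eqref{e:goal}.

\smallskip\noindent$\mathbf{3^0.}$ \emph{One level.}
Fix $B\in[m^{-C'},m^{C'}]$ and write $\bar S=\bar S_B$. By Lemma~\ref{l:nik}(1), H\"older's inequality and \eqref{e:jensen},
\begin{equation}\label{e:bias}
\mb_h\le C\sum_{j=1}^dh_j^{\beta_j}(\bar S/B)^{1-1/r_j}.
\end{equation}
Let $m_*=m\ln m$ in zones I and II, and let $m_*=m$ otherwise. Put
\[
\e_B=\big(m_*B^{\tau(1)}\bar S^{1/\omega}\big)^{-\gamma}.
\]
Let $h_j$ be the number $(\e_BB^{1-1/r_j}\bar S^{1/r_j})^{1/\beta_j}$, rounded up to a power of $2$. Then $|\ln h_j|\le C\ln m$, so $(\ell,h)\in\Lambda$. Moreover,
\begin{equation}\label{e:h}
\mb_h\le C\e_B\bar S,\qquad 1/\e_B\le z:=m_*BV_h\le2^d/\e_B .
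\end{equation}

\emph{Zone III and the critical case.} We show that
\begin{equation}\label{e:lev1}
\cE_B\le C\Big[\bar S\e_B^{\mz/\gamma}+\bar S\wedge\sqrt{\bar S/m}\Big].
\end{equation}
If $\e_B\ge1$ or $m\bar S\le1$, use $\cE_B\le C\bar S$. Otherwise $b_h=z\ge1$. If $b_h>2m\bar S$, halve $h_1$ until $b_h\in(m\bar S,2m\bar S]$. This keeps $(\ell,h)$ in $\Lambda$ and decreases the right side of \eqref{e:bias}. The plug-in term of $\cE_B$ is now at most
\[
C\big[\e_B\bar S+m^{-1}(1+\ln(2m\bar S))\big].
\]
Since $\mz\le\gamma$, this proves \eqref{e:lev1}.

\emph{Zones I and II.} Here $\mz<\mz_0$, so we can fix $\delta>0$ with $(1-2\delta)\lambda_0>\mz\wedge\frac12$. We show that
\begin{equation}\label{e:lev2}
\cE_B\le C\big[\bar S\e_B^{\mz/\gamma}+\bar S\wedge m^{2\delta-1}\big].
\end{equation}
If $z$ is below a large constant, use $\cE_B\le C\bar S$. Otherwise we may assume $z\ge e$ and
\[
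z':=\frac{\delta z}{2A\ln z}\ge A^\ell .
\]
Note that $b_h=z/\ln m$, and put
\[
R=\Big\lfloor\frac{\delta\ln m}{A\ln z}\Big\rfloor .
\]
If $R\ge2$, then $z'\le Rb_h\le z$ and $(Rb_h)^{AR}\le m^\delta$, and we use the extrapolated term of $\cE_B$. If $R<2$, then $b_h\ge z'$, and we use the plug-in term. Both $|\Lambda|$ and $\ln b_h$ are bounded by powers of $\ln m$. So in either case
\[
\cE_B\le C\big[\bar S\,z^{-1}\ln z+m^{2\delta-1}\big].
\]
Since $\mz<\gamma$, we have $z^{-1}\ln z\le C\e_B^{\mz/\gamma}$. Together with $\cE_B\le C\bar S$, this proves \eqref{e:lev2}.

\smallskip\noindent$\mathbf{4^0.}$ \emph{Integration over levels.}
The second term of \eqref{e:lev1} is covered by \eqref{e:lin}. By \eqref{e:int1}, the second term of \eqref{e:lev2} contributes at most
\[
C\nu^{p-1}m^{-(1-2\delta)\lambda_0}\le C\nu^{p-1}\phi_m .
\]
In both bounds the first term contributes at most $C\int_0^\infty F(B)\rd B/B$, where
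\[
F(B)=B^{p-1}\bar S_B\big(m_*B^{\tau(1)}\bar S_B^{1/\omega}\big)^{-\mz}.
\]
The function $F$ is continuous and is a power function on each of three intervals. On $(0,B_0)$ its exponent is $p-1-\mz\tau(1)$, which is positive by \eqref{e:ineq}. On $(B_1,\infty)$ its exponent is $-\mz\Delta<0$. On $[B_0,B_1]$,
\[
F(B)=\nu^p\big(m_*\nu^{p/\omega}B^\eta\big)^{-\mz}.
\]
The integral is thus at most $CF(B_0)$ if $\eta>0$, and at most $CF(B_1)$ if $\eta<0$. By \eqref{e:exp}, the relevant value of $F$ equals $\nu^{p-1}m_*^{-\mz}$ in both cases. If $\eta=0$, then $F$ takes this value on all of $[B_0,B_1]$, and $\ln(B_1/B_0)\le C\ln m$. This proves \eqref{e:goal}. \qed

\subsection{Proof of Theorem \ref{t:lower}}

The following lemma is proved in Section~\ref{s:aux}. Its bound on a fixed high moment is what keeps the random bumps inside $\bF_\vartheta$ without a logarithmic loss.

\begin{lemma}\label{l:priors}
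Let $p>1$ be non-integer and let $k>p$ be an integer. There is $C=C(p,k)$ such that, for every integer $M\ge1$, there exist random variables $U^{(0)},U^{(1)}\in[0,M^2]$ with equal moments of orders $1,\dots,M$ and with
\[
\bE(U^{(0)})^k\vee\bE(U^{(1)})^k\le C,\qquad\big|\bE(U^{(0)})^p-\bE(U^{(1)})^p\big|\ge1/C .
\]
\end{lemma}

\smallskip\noindent$\mathbf{1^0.}$ \emph{Bumps.}
Fix a density $g\in C_c^\infty((0,1)^d)$. For $a,\sigma>0$ let $h_j=(a\sigma^{1/r_j})^{1/\beta_j}$. Consider
\[
G=ca\sum_{i=1}^{\cN}U_i\,g\big((\cdot-x_i)/h\big),\qquad\cN\le\sigma/V_h,
\]
where the bumps have disjoint supports and $c>0$ is small. If $\sum_iU_i^r\le C\cN$, then $\|G\|_r\le Cca\sigma^{1/r}$. If this holds for $r=r_j$, then also
\[
\|\Delta_{v,j}^{k_j}G\|_{r_j}\le Cca\sigma^{1/r_j}\big(1\wedge|v|/h_j\big)^{k_j}\le Cc|v|^{\beta_j}.
\]
Let $g_0$ be a translate of $\epsilon^dg(\epsilon\,\cdot)$ whose support is disjoint from that of $G$. Its $\bL_r$-norms for $r>1$, and its smoothness constants, tend to zero with $\epsilon$.

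\smallskip\noindent$\mathbf{2^0.}$ \emph{The parametric term and zone III.}
Fix a small $\epsilon$, and let $g_1$ be a translate of $g_0$ with disjoint support. The densities $(\frac13+v)g_0+(\frac23-v)g_1$, with $v=0$ and $v=cn^{-1/2}$, belong to $\bF_\vartheta$. Their $\chi^2$-divergence is at most $Cc^2/n$, and their $\bL_p$-norms differ by order $n^{-1/2}$. The two-point method gives the lower bound $n^{-1/2}$.

In zone III take
\[
\sigma=n^{-1/(\beta\tau(1))},\qquad a=\sigma^{\beta\tau(\infty)},\qquad\cN=U_1=1 .
\]
Then $V_h=\sigma$ and $aV_h=1/n$. Also $a\sigma^{1/r}=\sigma^{\beta\tau(r)}\le1$ for $1\le r\le q$. Let $\epsilon$ tend to zero fast enough. The densities $g_0$ and $(1-c/n)g_0+G$ then belong to $\bF_\vartheta$, and their $n$-fold products are within total variation distance $c$. Their $\bL_p$-norms differ by order $a\sigma^{1/p}=n^{-\mz}$. This step does not use that $p$ is non-integer.

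\smallskip\noindent$\mathbf{3^0.}$ \emph{Zones I and II.}
Let $\sigma=a^{-1}$ in zone I and $\sigma=a^{-q}$ in zone II. Define $a$ by
\[
aV_h=a^{1+1/\beta}\sigma^{1/\omega}=(n\ln n)^{-1}.
\]
Then $a\to0$ polynomially in zone I, and $a\to\infty$ in zone II. In both zones
\[
a\sigma^{1/p}=(n\ln n)^{-\mz},\qquad a\sigma^{1/r}\le1\quad(1\le r\le q).
\]
Put $\cN=\lfloor\sigma/V_h\rfloor\le n\ln n$. The ratio $\sigma/V_h$ equals $n\ln n$ in zone I and $a^{-q\tau(q)}$ in zone II, so $\cN\to\infty$.

Let $\mathcal P$ consist of $1,p,r_1,\dots,r_d$, and of $q$ if $q$ is finite. Apply Lemma~\ref{l:priors} with $M=\lceil3\ln n\rceil$ and a fixed $k\ge2\max\mathcal P$. Under the prior $\iota\in\{0,1\}$, let the $U_i$ be independent copies of $U^{(\iota)}$. Choose $\epsilon\to0$ with $\|g_0\|_p=o(a\sigma^{1/p})$, and set
\[
f=\frac{g_0+G}{1+\int G}.
\]
By Chebyshev's inequality, $\cN^{-1}\sum_iU_i^r-\bE(U^{(\iota)})^r\to0$ in probability for each $r\in\mathcal P$. By step $1^0$, it follows that $f\in\bF_\vartheta$ with probability tending to one, provided $c$ is small. For $q=\infty$, which occurs only in zone I, we use $\|G\|_\infty\le CaM^2\to0$. Moreover,
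\[
(n\ln n)^{\mz}\|f\|_p=\frac{c\|g\|_p\,\big(\bE(U^{(\iota)})^p\big)^{1/p}}{1+caV_h\cN\,\bE U^{(\iota)}}+o_\bP(1).
\]
The denominator is bounded and does not depend on $\iota$. By Lemma~\ref{l:priors}, the two fractions therefore differ by at least a positive constant.

Now suppose that we observe a Poisson process with intensity $2n(g_0+G)$. With probability tending to one it has at least $n$ points, and so supplies a sample of size $n$ from $f$. The numbers of points in the bumps are sufficient statistics. They are Poisson variables with means $\lambda U_i$, where $\lambda=2c/\ln n$. For small $c$ we have $\lambda M^2\le M/(4e)$.

Expand the Poisson probabilities in powers of $\lambda U_i$. The terms of order at most $M$ have the same expectation under both priors. Hence the total variation distance between the two mixtures is at most
\[
\cN\sum_{l>M}\frac{(2\lambda M^2)^l}{l!}\le\cN\,2^{-M}\longrightarrow0 .
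\]
An estimator with maximal risk $o((n\ln n)^{-\mz})$ along a subsequence would give a test between these mixtures with vanishing error probabilities. This is impossible. Together with step $2^0$, this proves the theorem. \qed

\section{Proofs of the auxiliary results}\label{s:aux}

\noindent\textbf{Proof of Proposition \ref{p:extra}.}
The function $\mathsf F(\xi)=(1-\cos\xi)/(\pi\xi^2)$ is a probability density with characteristic function $1-\psi$. For $\Re\zeta>0$ put
\[
k_{\xi,\zeta}=\frac{i\xi a}{1-i\xi\zeta a}.
\]
Where $\xi a\ne0$, this equals $-1/(\zeta+i/(\xi a))$. Consequently,
\[
\Re k_{\xi,\zeta}\le0,\qquad|k_{\xi,\zeta}|\le\frac1{\Re\zeta},\qquad\text{and}\qquad|1+k_{\xi,\zeta}|\le1\ \text{ if }\Re\zeta=1 .
\]
On the line $\Re\zeta=1$ we thus have $|\widehat G|\le2$. There we also have $|R\zeta-1|\ge|\zeta|$, so $|\cU|\le\kappa^{4R}$. Clearly $\widehat G=0$ if $a$ vanishes on $\Pi$.

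The product formula for Poisson processes gives
\[
G(\zeta):=\bE\widehat G(\zeta)=1-\int\exp\Big(\int k_{\xi,\zeta}\rd\Gamma\Big)\mathsf F(\xi)\rd\xi .
\]
This function is analytic for $\Re\zeta>0$. Since $|1-e^w|\le2\wedge|w|$ when $\Re w\le0$, it satisfies
\[
|G(\zeta)|\le2\wedge\frac{\Gamma\{a\ne0\}}{\Re\zeta}.
\]
Furthermore,
\[
\bE e^{i\xi W}=\exp\Big(R\int\Big[\frac1{1-i\xi a/R}-1\Big]\rd\Gamma\Big)=\exp\Big(\int k_{\xi,1/R}\rd\Gamma\Big),
\]
so $G(1/R)=\bE\psi(W)$.

Take expectations in \eqref{e:U} and move the contour to $\Re\zeta=1/(2R)$. This is allowed because the integrand is $O(|\zeta|^{-2})$ in the strip between the two lines. The only pole crossed is $\zeta=1/R$, with residue $G(1/R)$. On the new line $|\kappa^{4(R\zeta-1)}|=\kappa^{-2}$ and $|R\zeta-1|=R|\zeta|$. Therefore
\[
|\bE\cU-\bE\psi(W)|\le2\kappa^{-2}\big(1\wedge R\,\Gamma\{a\ne0\}\big)\cdot\frac1{2\pi R}\int_\bR\frac{\mathrm dv}{(2R)^{-2}+v^2},
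\]
and the last factor equals $1$. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{p:boxes}.}
For $d=1$ we use Hedberg's argument \cite{He}. Assume $\|f\|_r=1$, and let $f^\star$ be the dyadic maximal function of $f$. The average $f_I$ of $f$ over $I\ni x$ is at most $f^\star(x)\wedge|I|^{-1/r}$. Since $s/r\ge1+1/(3p)$, summing two geometric series gives
\[
\sum_{I\ni x}|I|^{s/r-1}f_I^s\le\sum_{I\ni x}\Big[|I|^{s/r-1}f^\star(x)^s\wedge|I|^{-1}\Big]\le Cf^\star(x)^r .
\]
The integral of the left side over $x$ is the sum to be estimated. The maximal inequality completes the case $d=1$.

For $d>1$, write $x=(x_1,x')$. For a dyadic interval $I_1$ put
\[
F_{I_1}(x')=|I_1|^{1/r-1}\int_{I_1}f(x_1,x')\rd x_1 .
\]
By induction on $d$, the sum is at most $C\sum_{I_1}\|F_{I_1}\|_r^s$. Minkowski's inequality in $\ell_{s/r}$ and the case $d=1$ give
\[
\Big(\sum_{I_1}\|F_{I_1}\|_r^s\Big)^{r/s}\le\int\Big(\sum_{I_1}F_{I_1}^s(x')\Big)^{r/s}\rd x'\le C\|f\|_r^r .
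\]
This proves the proposition. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{l:nik}.}
Let $e_j$ be the $j$-th coordinate vector. By the definition of $\mathcal K_\ell$,
\[
\int\mathcal K_\ell(v)f(x+vh_je_j)\rd v-f(x)=(-1)^{\ell+1}\int g_\ell(v)\,\Delta_{vh_j,j}^\ell f(x)\rd v .
\]
Since $\ell\ge k_j$, this function has $\bL_{r_j}$-norm at most $2^\ell L_jh_j^{\beta_j}$. Smoothing one coordinate at a time and applying Young's inequality proves (1).

For (2) and $V>0$, let $h_j(V)=V^{\beta\tau(r_j)/\beta_j}$. The exponents are positive because $r_j\le r$, and $\prod_jh_j(V)=V$. With $h=h(V)$ and $h'=h(V/2)$ we have
\[
f_{h'}-f_h=K_{\ell,h'}*(f-f_h)-K_{\ell,h}*(f-f_{h'}).
\]
By (1) and Young's inequality,
\[
\|f_{h'}-f_h\|_r\le C\sum_jV^{1/r-1/r_j+\beta\tau(r_j)}\le CV^{\beta\tau(r)}.
\]
Summing over $V,V/2,\dots$ gives
\[
\|f\|_r\le C\big(V^{1/r-1/p}\|f\|_p+V^{\beta\tau(r)}\big).
\]
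Choose $V$ so that $V^{\beta\tau(p)}=\|f\|_p$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{l:priors}.}
Fix distinct points $z_0,\dots,z_k\in(0,1)$. Let
\[
\mathcal X=\{0,1,4,\dots,M^2\}\cup\{z_0,\dots,z_k\},\qquad w(x)=\frac{M!^2}{\prod_{x'\in\mathcal X\setminus\{x\}}(x-x')}.
\]
Then $\sum_{x\in\mathcal X}w(x)F(x)$ is $M!^2$ times the divided difference of $F$ on $\mathcal X$. It vanishes for polynomials of degree at most $M+k$.

For $1\le j\le M$,
\[
\prod_{0\le l\le M,\ l\ne j}|j^2-l^2|=\tfrac12(M-j)!\,(M+j)!\ge\tfrac12M!^2,
\]
and for $j=0$ this product equals $M!^2$. Hence $|w(j^2)|\le C(1+j)^{-2k-2}$. Also $|w(z_i)|\le C$, because $\prod_{j\ge1}(1-z_i/j^2)>0$. Therefore
\[
\sum_{x\in\mathcal X}|w(x)|(1+x^k)\le C_2,\qquad C_2=C_2(k).
\]

Next we use the representation
\[
x^p=\frac{|\sin\pi p|}\pi\int_0^\infty\frac{x^{\lfloor p\rfloor+1}\,v^{p-\lfloor p\rfloor-1}}{x+v}\rd v .
\]
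As a function of $x$, the ratio $x^{\lfloor p\rfloor+1}/(x+v)$ equals $(-v)^{\lfloor p\rfloor+1}/(x+v)$ plus a polynomial of degree $\lfloor p\rfloor$. The divided difference of $1/(x+v)$ is $\pm\prod_{x\in\mathcal X}(x+v)^{-1}$, with a sign independent of $v$. It follows that
\[
\Big|\sum_{x\in\mathcal X}w(x)x^p\Big|=\frac{|\sin\pi p|}\pi\int_0^\infty\frac{v^{p-1}\rd v}{\prod_{j=1}^M(1+v/j^2)\prod_{i=0}^k(v+z_i)}\ge\frac{|\sin\pi p|\,e^{-\pi^2/6}}{2^{k+1}\pi p},
\]
where the last step keeps only $v\in(0,1)$.

The positive and negative parts of $w/C_2$ have equal mass, which is at most one. Add the same atom at $0$ to each so that they become probability measures. These are the laws of $U^{(0)}$ and $U^{(1)}$. \qed

\end{document}
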